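# Minimax frontier estimation under Gaussian noise: exact exponents and an integer dichotomy under an entire-function condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

A production frontier and its robust order-$m$ versions are estimated from outputs contaminated by Gaussian noise. For this noise, the source condition that yields polynomial rates for Tikhonov regularization on the half-line cannot hold with a finite frontier. It is replaced by a condition on the support alone: the survival function is a power $\rho$ of the distance to the frontier, times an unknown entire function whose $j$th Taylor coefficient is $O(B^j(j!)^{-\beta/2})$. Over bounded classes of this kind, the minimax quadratic risk for the frontier is shown to be $n^{-\beta/(\beta+1)+o(1)}$. The exponent involves neither $\rho$ nor the number of inputs, and it is unchanged when $\rho$ and the noise variance are unknown. A dichotomy is established for every fixed order $m\geqslant2$. If the variance is known and $\rho$ is a known integer, the exponent is $\min\{1,2\beta/(\beta+1)\}$, and root-$n$ estimation is possible for $\beta>1$. In every other case the partial frontier has the same exponent as the full frontier. When analyticity is required only near the frontier, the logarithm of the minimax risk for the full frontier is of exact order $-\log n/\log\log n$.

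*Keywords:* Deconvolution, Entire function, Expected maximum frontier, Minimax lower bound, Stochastic frontier, Unknown variance.

*JEL:* C13, C14

## 1. Introduction

### 1.1. Partial frontiers and noisy outputs

Let $X\in\mathbb R_+^p$ be the inputs of a firm and $Y\geqslant0$ its output. Fix $x$ with $F_X(x)=\mathbb P(X\leqslant x)>0$, and let $S_{Y^x}$ be the survival function of $Y^x=Y\mathbb 1(X\leqslant x)$. The frontier $\varphi(x)$ is the right endpoint of $Y^x$. Building on Cazals *et al.* (2002), Daouia *et al.* (2021) define the *partial* frontier of order $m$ as the expected maximum of $m$ independent copies of $Y^x$:

$$\varphi_m(x)=\int_0^\infty\big\{1-[1-S_{Y^x}(y)]^m\big\}\,dy. \tag{1}$$

In a stochastic frontier model one observes $n$ independent copies of $(X,Z)$, where $Z=Y+\varepsilon$. Daouia, Florens and Simar (2020), hereafter DFS, treat the density $f_{\varepsilon|X}(\cdot|x)$ of $\varepsilon$ given $X\leqslant x$ as known. They apply Tikhonov regularization to the operator

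$$K:L^2[0,\infty)\to L^2(\mathbb R,w),\qquad (KS)(z)=\int_0^\infty S(y)f_{\varepsilon|X}(z-y|x)\,dy,$$

where $w$ is a probability density. Their main conditions are

$$S_{Y^x}\in\mathrm{Range}(K^*K)^{\beta/2}, \tag{2}$$

$$S_{Y^x}(y)\sim\ell_x(\varphi(x)-y)^{\rho}\quad\text{as } y\uparrow\varphi(x), \tag{3}$$

with $0<\beta\leqslant2$ and $\ell_x,\rho>0$. Put

$$\kappa=\beta/(\beta+1).$$

DFS give the quadratic risk $O(n^{-\kappa})$ for $\varphi_m(x)$, and root-$n$ normality when $\beta>1$ and further conditions hold. For $\varphi(x)$ they give the risk $O(n^{-\kappa/(1+\rho)})$. A jump of the joint density at a strictly increasing frontier corresponds to $\rho=p+1$, so this last exponent deteriorates with the number of inputs. Simultaneous estimation of the frontier and of a Gaussian noise variance is left as an open problem.

### 1.2. Gaussian noise

Other work on endpoints under Gaussian noise obtains logarithmic rates, under weaker assumptions than ours. See Goldenshluger and Tsybakov (2004) and Brunel *et al.* (2021) for a known variance, and Kneip *et al.* (2015) for an unknown one. Identification in the latter case follows from Schwarz and Van Bellegem (2010). Nguyen *et al.* (2026) reach the faster rate $\exp(-c\log n/\log\log n)$ for an isolated atom of a discrete latent law, and for the variance when such an atom is present. In white noise models with a known operator, Goldenshluger *et al.* (2006, 2008) show how smoothness away from a singularity helps to locate it.

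In this paper we determine the best possible polynomial exponents under Gaussian noise, over a scale of classes suggested by (2). Condition (2) itself is incompatible with a finite frontier for this noise. Imposed on the support only, it leads to survival functions of the form $(\varphi(x)-y)^\rho$ times an entire function, with smoothness indexed by $\beta$. Over the bounded classes of such laws defined in Section 2, the minimax quadratic risk is $n^{-a+o(1)}$, with $a$ as follows.

| Target | Variance known and $\rho$ a known integer | Every other case |
|---|---|---|
| $\varphi_m(x)$, fixed $m\geqslant2$ | $\min(1,2\kappa)$ | $\kappa$ |
| $\varphi(x)$ | $\kappa$ | $\kappa$ |

Thus the factor $1/(1+\rho)$ disappears for the full frontier, even when the variance and $\rho$ must be estimated. For the partial frontier, $\kappa$ cannot be improved outside one special case. For instance, with a known variance and $\beta=2$, root-$n$ estimation of $\varphi_m(x)$ is possible when $\rho=2$, whereas the best root mean squared error is $n^{-1/3+o(1)}$ when $\rho=5/2$.

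Section 2 defines the classes and a minimum distance estimator. Section 3 gives the stability inequality behind the upper bounds, and Section 4 states the minimax results. Section 5 concludes. Proofs and examples are in the Appendix.

## 2. Model and minimum distance estimation

We drop $x$ from the notation $\varphi(x)$, $\varphi_m(x)$ and write $q=F_X(x)$. We assume that $0<\varphi<\infty$ and that

**(C.1)** given $X\leqslant x$, the noise $\varepsilon$ is $N(0,v)$ and independent of $Y$.

### 2.1. A source condition on the support

**Proposition 1.** *Assume* **(C.1)**, *and let $w$ be any probability density.*

*(i) Condition (2) fails for every $\beta>0$.*

*(ii) Let $K_\varphi$ be the restriction of $K$ to $L^2[0,\varphi]$. If (3) holds and $S_{Y^x}\in\mathrm{Range}(K_\varphi^*K_\varphi)^{\beta/2}$ with $0<\beta\leqslant1$, then $\rho$ is an integer and* **(H.β)** *below holds for some $L$ and $B$.*

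Part (i) concerns Gaussian noise only. Part (ii) motivates the following condition, which we extend to all $\beta>0$ and all real $\rho>0$. Fix $L\geqslant2$ and $B\geqslant1$.

**(H.β)** For $0\leqslant u\leqslant1$,

$$\mathbb P\big(Y>\varphi(1-u)\,\big|\,X\leqslant x\big)=u^\rho G(u),\qquad G(u)=\sum_{j\geqslant0}g_ju^j, \tag{4}$$

where $g_0\geqslant1/L$ and $|g_j|\leqslant LB^j(j!)^{-\beta/2}$.

We also consider a much weaker, local condition.

**(H.0)** Equation (4) holds for $0\leqslant u\leqslant1/(2B)$, with $g_0\geqslant1/L$ and $|g_j|\leqslant LB^j$.

Under **(H.0)** the law of $Y$ is arbitrary away from the frontier. Appendix A.2 illustrates both conditions.

Let $\varphi,v,\rho,q$ range over compact intervals $I_\varphi,I_v,I_\rho\subset(0,\infty)$ and $I_q\subset(0,1]$. A parameter is called *known* if its interval is a single point. The frontier is always unknown. For $\beta\geqslant0$, let $\Theta_\beta$ be the set of triples $\theta=(q,v,\text{law of }Y\text{ given }X\leqslant x)$ obeying these restrictions and **(H.β)**. Note that $\Theta_\beta\subset\Theta_0$. The minimax risk for a real parameter $T$ is

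$$\mathcal R_n(T)=\inf_{\widehat T}\sup\ \mathbb E\big[(\widehat T-T(\theta))^2\big].$$

The infimum is over all estimators based on the whole sample. The supremum is over all laws of $(X,Y,\varepsilon)$ that satisfy **(C.1)** and have $\theta\in\Theta_\beta$.

### 2.2. The estimator

Let $S_\theta$ be the survival function of $Z^x=Z\mathbb 1(X\leqslant x)$, and let $\widehat S_n$ and $\widehat q$ be the empirical versions of $S_\theta$ and $q$. With $\bar v=\max I_v$, put $\omega(z)=\exp\{z^2/(4\bar v)\}$ and $\|f\|_\omega^2=\int f^2\omega$. Define

$$d(\theta_1,\theta_2)=\|S_{\theta_1}-S_{\theta_2}\|_\omega+|q_1-q_2|,\qquad \nabla_n(\theta)=\|S_\theta-\widehat S_n\|_\omega+|q-\widehat q|.$$

Let $\widehat\theta$ be the first element of a fixed $d$-dense sequence in $\Theta_\beta$ at which $\nabla_n$ is within $n^{-1/2}$ of its infimum. Its parameters give the estimators $\widehat\varphi,\widehat v,\widehat\rho$ and, through (1), $\widehat\varphi_m$. The idea of fitting the variance through an $L^2$ distance to $\widehat S_n$ comes from Remark 8 of DFS. Here the weight is different, and the constraint $\theta\in\Theta_\beta$ replaces the Tikhonov penalty.

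At the true $\theta$, Gaussian tail bounds give $\mathbb E\|\widehat S_n-S_\theta\|_\omega^2=n^{-1}\int S_\theta(1-S_\theta)\omega\leqslant C/n$. Since $d(\widehat\theta,\theta)\leqslant2\nabla_n(\theta)+n^{-1/2}$,

$$\mathbb E\,d^2(\widehat\theta,\theta)\leqslant C/n. \tag{5}$$

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\beta,L,B$, the four intervals and, in statements about a fixed order, on $m$.

## 3. Stability of the deconvolution problem

Write $\lambda(y)=\log y/\log\log y$, and let $\|\cdot\|_\infty$ be the supremum norm on $[0,1]$. For two parameters $\theta_1,\theta_2$, put

$$\Delta=|\varphi(\theta_1)-\varphi(\theta_2)|+|v_1-v_2|+|\rho_1-\rho_2|.$$

**Theorem 1.** *Let $\beta>0$. There is $\eta_0>0$ such that, if $\theta_1,\theta_2\in\Theta_\beta$, $0<\eta\leqslant\eta_0$ and $d(\theta_1,\theta_2)\leqslant\eta$, then*

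$$\Delta+\|G_1-G_2\|_\infty+\sup_{m\geqslant1}|\varphi_m(\theta_1)-\varphi_m(\theta_2)|\leqslant\eta^\kappa e^{C\lambda(1/\eta)}.$$

The proof starts from two lemmas. Label the parameters so that $s=v_2-v_1\geqslant0$. Let $Y_i$ have the conditional output law under $\theta_i$, and put $W=Y_2+\sqrt sN$. Here and below, $N$ is an independent standard normal variable.

**Lemma 1.** *If $\theta_1,\theta_2\in\Theta_0$ and $d(\theta_1,\theta_2)\leqslant\eta$, then $|\mathbb EW^j-\mathbb EY_1^j|\leqslant C^j\sqrt{j!}\,\eta$ for all $j\geqslant1$.*

**Lemma 2.** *If in addition $\eta>0$ is small enough, then $\Delta\leqslant e^{-c\lambda(1/\eta)}$.*

Lemma 2 rests on the behavior of $\log\mathbb E(e^{tZ}|X\leqslant x)$ for large $t$. Up to an exponentially small error, it equals $vt^2/2+\varphi t-\rho\log t$ plus a function analytic at infinity. Continuation around a circle separates these four terms. The resulting bound is small enough to justify a linearization in $(\varphi,v,\rho)$. Three test polynomials then remove the unknown function $G$ and isolate the three parameters. They play the role of the probe functionals of Goldenshluger *et al.* (2006).

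## 4. Minimax rates for partial and full frontiers

We write $a_n\approx b_n$ when $|\log(a_n/b_n)|=O(\lambda(n))$. This implies $a_n=b_nn^{o(1)}$.

### 4.1. The expected maximum output frontier

Call the model *regular* if $v$ is known and $\rho$ is a known integer.

**Theorem 2.** *Let $\beta>0$ and fix $m\geqslant2$. The following hold over $\Theta_\beta$.*

*(i) If the model is regular, then $c/n\leqslant\mathcal R_n(\varphi_m)\leqslant C/n$ for large $n$ when $\beta>1$, and $\mathcal R_n(\varphi_m)\approx n^{-2\kappa}$ when $\beta\leqslant1$.*

*(ii) If the model is not regular, then $\mathcal R_n(\varphi_m)\approx n^{-\kappa}$.*

*In each case $\widehat\varphi_m$ attains the upper bound.*

**Remark 1.** [Origin of the dichotomy] The derivative of (1) with respect to $S_{Y^x}$ is $m(1-S_{Y^x})^{m-1}$. For integer $\rho$, its restriction to the support is entire. A perturbation preserving many moments then affects $\varphi_m$ mainly at second order. This doubles the exponent, as for the quadratic functionals of Bickel and Ritov (1988) and Butucea (2007). For non-integer $\rho$, the derivative has a branch point at the frontier, and a first-order effect survives. An unknown variance also produces a first-order effect, because $\varphi_m$ responds linearly when variance is transferred from the noise to the output.

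### 4.2. The full production frontier

**Theorem 3.** *Let $\beta>0$. Uniformly over $\Theta_\beta$, for large $n$,*

$$\mathbb E\Big[(\widehat\varphi-\varphi)^2+(\widehat v-v)^2+(\widehat\rho-\rho)^2+\sup_{m\geqslant1}(\widehat\varphi_m-\varphi_m)^2\Big]\leqslant n^{-\kappa}e^{C\lambda(n)}.$$

*Moreover $\mathcal R_n(\varphi)\approx n^{-\kappa}$, whether or not $v$ and $\rho$ are known. The same relation holds for $\mathcal R_n(v)$ if $v$ is unknown, and for $\mathcal R_n(\rho)$ if $\rho$ is unknown.*

Under local analyticity the risk is still smaller than every power of $1/\log n$, but no polynomial rate is attainable.

**Theorem 4.** *Over $\Theta_0$, whether or not $v$ and $\rho$ are known, for large $n$,*

$$e^{-C\lambda(n)}\leqslant\mathcal R_n(\varphi)\leqslant e^{-c\lambda(n)}.$$

*The same bounds hold for each of $v$ and $\rho$ that is unknown. The estimator $\widehat\theta$ attains the upper bounds.*

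**Remark 2.** [Scope] The constants may depend on $I_\rho$, so only the exponents are free of the dimension. The lower bounds use laws in which $X$ is independent of $(Y,\varepsilon)$. They therefore remain valid if **(C.1)** is assumed at every input level. Restrictions that exclude such laws could allow faster rates.

## 5. Conclusions

Under Gaussian noise and the entire-function condition **(H.β)**, the frontier, the noise variance and the boundary exponent can be estimated jointly with the optimal risk exponent $\beta/(\beta+1)$. Passing to a fixed partial frontier of order $m\geqslant2$ improves this exponent exactly when the variance is known and $\rho$ is a known integer.

The factors $e^{O(\lambda(n))}$ have not been determined. In particular, Theorem 2 does not decide whether the exact root-$n$ rate holds in the regular model with $\beta=1$. The estimator uses the constants defining the class and solves a nonconvex problem, so adaptation and computation need separate study.

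## Appendix

### A.1. Proofs

We use three standard facts.

**(T.1)** For polynomials of degree at most $k$, $k\geqslant1$, the sum of the absolute coefficients and the supremum and $L^2$ norms on any fixed nondegenerate compact interval agree up to factors $C^k$. On $[0,1]$, $\|P\|_\infty\leqslant(k+1)\|P\|_2$ and $\|P'\|_\infty\leqslant2k^2\|P\|_\infty$ [Legendre expansion and Markov's inequality; see Borwein and Erdélyi (1995)].

**(T.2)** Let $D\subset\mathbb C$ be an open rectangle, $E\subset D$ a nondegenerate closed segment and $E'\subset D$ a compact set. There is $\alpha\in(0,1]$ such that $\sup_{E'}|F|\leqslant(\sup_E|F|)^\alpha(\sup_D|F|)^{1-\alpha}$ for every bounded holomorphic $F$ on $D$ [two-constants theorem; see Ransford (1995)].

**(T.3)** If two admissible laws of the sample have Kullback–Leibler divergence at most $C$, then $\mathcal R_n(T)\geqslant c\,(T(\theta_1)-T(\theta_2))^2$ [Tsybakov (2009), Theorem 2.2].

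Also, since $(k+i)!\geqslant k!\,i!$, for fixed $a,b>0$,

$$\sum_{j\geqslant k}b^j(j!)^{-a}=O\big(b^k(k!)^{-a}\big). \tag{A.1}$$

To avoid confusion with the orders $m$, we write $\phi_i=\varphi(\theta_i)$. We put $U_i=1-Y_i/\phi_i$, so that (4) reads $\mathbb P(U_i<u)=u^{\rho_i}G_i(u)$.

**Proof of Proposition 1.** It suffices to treat $\beta\leqslant1$, because the ranges decrease in $\beta$. Let $\mathcal K$ denote $K$ or $K_\varphi$. Take $I=[0,2\varphi]$ in the first case and $I=[0,\varphi]$ in the second.

For $\|\psi\|\leqslant1$, the function $\mathcal K^*\psi(y)=\int\psi(z)f_{\varepsilon|X}(z-y|x)w(z)\,dz$ extends to an entire function bounded by $Ce^{|y|^2/(2v)}$. By Cauchy's estimate its $j$th Taylor coefficient is at most $C^{j+1}/\sqrt{j!}$. Let $\Pi_k$ be restriction to $I$, followed by projection onto the orthogonal complement of the polynomials of degree less than $k$. Then $\|\Pi_k\mathcal K^*\|\leqslant C^k/\sqrt{k!}$ by (A.1).

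Put $A=(\mathcal K^*\mathcal K)^{1/2}$. The spectral inequality $\|A^\beta f\|\leqslant\|\mathcal Kf\|^\beta\|f\|^{1-\beta}$ gives

$$\|\Pi_kA^\beta\|=\|A^\beta\Pi_k^*\|\leqslant C^k(k!)^{-\beta/2}.$$

So any element of $\mathrm{Range}(A^\beta)$ has Legendre coefficients $O(C^k(k!)^{-\beta/2})$ on $I$. By **(T.1)** and (A.1), it agrees almost everywhere on $I$ with an entire series in $u=1-y/\varphi$ whose coefficients obey a bound of the same form.

In case (i) this entire function would vanish on $(\varphi,2\varphi)$ and be positive on $(0,\varphi)$, which is impossible. In case (ii) it equals $S_{Y^x}$ on $[0,\varphi)$ by right continuity. By (3), $\rho$ is the order of its zero at $u=0$. Division by $qu^\rho$ gives **(H.β)**. ■

**Proof of Lemma 1.** Let $\bar F_i$ be the survival function of $Z$ given $X\leqslant x$ under $\theta_i$. We have

$$S_{\theta_i}(z)-\mathbb 1(z<0)=q_i\{\bar F_i(z)-\mathbb 1(z<0)\},$$

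and the function in braces has bounded $\omega$-norm. Hence $\|\bar F_1-\bar F_2\|_\omega\leqslant C\eta$.

The Hermite polynomial $H_j(z)=\mathbb E(z+\mathrm i\sqrt{v_1}N)^j$ satisfies $\mathbb EH_j(y+\sqrt{v_1}N)=y^j$. The two conditional laws of $Z$ are those of $Y_1$ and $W$ convolved with $N(0,v_1)$. Therefore

$$\mathbb EW^j-\mathbb EY_1^j=\int H_j'\,(\bar F_2-\bar F_1).$$

Since $|H_j'(z)|\leqslant C^j(|z|^{j-1}+\sqrt{j!})$, we have $\int H_j'^2/\omega\leqslant C^jj!$. The Cauchy–Schwarz inequality concludes the proof. ■

**Proof of Lemma 2.** Put $D(t)=\mathbb Ee^{tW}-\mathbb Ee^{tY_1}$. We first show that, for all large $T$,

$$\sup_{2T\leqslant t\leqslant3T}|D(t)|\leqslant e^{-T}\quad\Longrightarrow\quad\Delta\leqslant e^{-cT}. \tag{A.2}$$

*(i) A uniform form of Watson's lemma.* Under **(H.0)**, for all $J\geqslant1$ and $u\geqslant0$,

$$\Big|\mathbb P(U<u)-\sum_{j<J}g_ju^{\rho+j}\Big|\leqslant Cu^\rho(2Bu)^J.$$

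For $2Bu\leqslant1$ this is a geometric tail bound. For $2Bu>1$, bound the probability and the sum separately.

Now $\mathbb Ee^{tY}=e^{\varphi t}\int_0^\infty\varphi te^{-\varphi tu}\mathbb P(U<u)\,du$ for $t>0$. Hence, for some $C_1$,

$$(\varphi t)^\rho e^{-\varphi t}\,\mathbb Ee^{tY}=\sum_{j<J}\gamma_jt^{-j}+r_J(t),\qquad|r_J(t)|\leqslant(C_1J/t)^J,$$

where $\gamma_j=g_j\Gamma(\rho+j+1)\varphi^{-j}$. Here $c\leqslant\gamma_0\leqslant C$, and $|\gamma_j|\leqslant(C_1j)^j$ for $j\geqslant1$.

Take $J=\lfloor T/(2C_1)\rfloor$. For complex $|t|\geqslant T$, the sum differs from $\gamma_0$ by at most $\sum_{j\geqslant1}(C_1j/T)2^{1-j}=4C_1/T$. Its principal logarithm $\Xi(t)$ is thus bounded and holomorphic on $|t|>T$, including at infinity. For real $t\geqslant T$,

$$\log\mathbb Ee^{tY}=\varphi t-\rho\log(\varphi t)+\Xi(t)+O(e^{-cT}). \tag{A.3}$$

*(ii) Continuation around a circle.* Apply (A.3) to $Y_1$ and $Y_2$ with $t=Te^\zeta$. Up to $O(e^{-cT})$, the difference $\log\mathbb Ee^{tW}-\log\mathbb Ee^{tY_1}$ equals

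$$F(\zeta)=\tfrac12sT^2e^{2\zeta}+(\phi_2-\phi_1)Te^\zeta-(\rho_2-\rho_1)\zeta+\sum_{j\geqslant0}a_je^{-j\zeta}.$$

The series represents $\Xi_2-\Xi_1$ plus a constant of size $O(\log T)$, and converges for $\operatorname{Re}\zeta>0$. Hence $|F|\leqslant CT^2$ on the rectangle $0<\operatorname{Re}\zeta<2$, $|\operatorname{Im}\zeta|<4$.

Both moment generating functions are at least one for $t>0$. The hypothesis of (A.2) therefore gives $|F|\leqslant Ce^{-cT}$ on $[\log2,\log3]$. By **(T.2)**, $|F(1+\mathrm iy)|\leqslant e^{-cT}$ for $|y|\leqslant\pi$.

The identity $F(1+\mathrm i\pi)-F(1-\mathrm i\pi)=-2\pi\mathrm i(\rho_2-\rho_1)$ now bounds $|\rho_2-\rho_1|$. The periodic function $y\mapsto F(1+\mathrm iy)+(\rho_2-\rho_1)(1+\mathrm iy)$ is then $O(e^{-cT})$. Its Fourier coefficients of orders one and two are $(\phi_2-\phi_1)Te$ and $sT^2e^2/2$. This proves (A.2).

*(iii) Two applications of (A.2).* Summing the bounds of Lemma 1 gives $|D(t)|\leqslant C\eta e^{Ct^2}$. So (A.2) applies with $T=c\sqrt{\log(1/\eta)}$. In particular, $sk\leqslant1$ for $k=\lfloor\lambda(1/\eta)\rfloor$ and small $\eta$. It follows that $|D(t)|\leqslant e^{Ck}$ on the circle $|t|=k$.

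Note that $k!\leqslant k^k\leqslant1/\eta$. In the Taylor series of $D$, use Lemma 1 up to order $k$ and Cauchy's estimate beyond. For $0\leqslant t\leqslant ak$ with $a\leqslant1/2$, this gives

$$|D(t)|\leqslant\sqrt\eta\,e^{Ck}+(ae^C)^k.$$

For a small fixed $a$, the right side is at most $e^{-k}$ when $\eta$ is small. Apply (A.2) with $T=ak/3$. ■

**Proof of Theorem 1.** Let $k$ be the least integer with $(k!)^{(1+\beta)/2}\geqslant1/\eta$. Then

$$k\asymp\lambda(1/\eta),\qquad(k!)^{-\beta/2}\leqslant\eta^\kappa,\qquad\sqrt{k!}\,\eta\leqslant\sqrt k\,\eta^\kappa. \tag{A.4}$$

Lemma 2 gives $\Delta\leqslant e^{-ck}$. Write $\epsilon$ for any bound of the form $C^k\eta^\kappa$.

*(i) Linearization.* Put $b=\phi_2/\phi_1-1$ and $s'=s/\phi_1^2$. Then $1-W/\phi_1=U_2+\xi$, where $\xi=-b(1-U_2)-\sqrt{s'}N$. Let $P$ be a polynomial of degree at most $k+5$. By Lemma 1, **(T.1)** and (A.4),

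$$|\mathbb EP(U_2+\xi)-\mathbb EP(U_1)|\leqslant\epsilon\|P\|_\infty.$$

Expand $P(U_2+\xi)$ in powers of $\xi$. Given $U_2$, the second and third moments of $\xi$ are $s'+O(\Delta^2)$ and $O(\Delta^2)$. Markov's inequality gives $\|P^{(r)}\|_\infty\leqslant(Ck^2)^r\|P\|_\infty$. So the terms of order four or more contribute at most

$$\|P\|_\infty\,\mathbb E\big[(Ck^2|\xi|)^4e^{Ck^2|\xi|}\big]\leqslant Ck^8\Delta^2\|P\|_\infty.$$

Therefore

$$\mathbb EP(U_1)=\mathbb EP(U_2)-b\,\mathbb E[(1-U_2)P'(U_2)]+\tfrac12s'\,\mathbb EP''(U_2)+O\big((\epsilon+k^8\Delta^2)\|P\|_\infty\big). \tag{A.5}$$

*(ii) Test polynomials.* As in the construction of Müntz–Legendre polynomials [Borwein and Erdélyi (1995)], we prescribe a Mellin transform. Put $\rho=\rho_2$ and $(z)_k=z(z+1)\cdots(z+k-1)$. Let $Q$ be one of the three quadratic Lagrange polynomials for the nodes $\rho,\rho-1,\rho-2$. Define

$$R(z)=\nu_kQ(z)\frac{(\rho-z)_k}{(z)_{k+6}}=\sum_{l=0}^{k+5}\frac{p_l}{z+l},\qquad\nu_k=\frac{\Gamma(\rho+k+6)}{\Gamma(\rho+1)(k-1)!},$$

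and $P(u)=\sum_lp_lu^l$. Then $\int_0^1P(u)u^{z-1}du=R(z)$ for $\operatorname{Re}z>0$. Since $R(z)=O(z^{-4})$ at infinity, $P(1)=P'(1)=P''(1)=0$.

On the line $\operatorname{Re}z=1/2$ we have $|\rho+l-z|/|z+l|\leqslant1+\rho/(l+1/2)$. Also $\nu_k\leqslant k^C$. Hence $|R(z)|\leqslant k^C|z|^{-4}$ on this line. Plancherel's identity $2\pi\|P\|_2^2=\int|R(1/2+\mathrm iy)|^2dy$ and **(T.1)** give

$$\|P\|_\infty\leqslant k^C.$$

For $r=0,1,2$ and $z>0$, put $A_r(z)=(-1)^rz\int_0^1P^{(r)}(u)u^{z-1}du$. Integration by parts for $z>2$, followed by analytic continuation, yields

$$A_r(z)=\nu_kQ(z-r)\,\frac{\Gamma(z+1)\,(\rho+r-z)_k}{\Gamma(z-r+k+6)}.$$

Thus $A_r(\rho+j)=0$ for $r\leqslant j<r+k$, while

$$A_1(\rho)=k(k+\rho+5)\,Q(\rho-1),\qquad A_2(\rho+1)=(\rho+1)A_1(\rho),$$

$$A_2(\rho)=k(k+1)(k+\rho+4)(k+\rho+5)\,Q(\rho-2).$$

Moreover $A_0'(\rho)=-Q(\rho)$ and, for $1\leqslant j<k$,

$$|A_0'(\rho+j)|=|Q(\rho+j)|\,\frac{(\rho+1)_j}{(\rho+k+6)_j}\binom{k-1}{j}^{-1}\leqslant\frac{Cj^2}{k}.$$

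*(iii) Isolating the parameters.* If $f$ is a polynomial with $f(1)=0$, then (4) gives

$$\mathbb Ef(U_i)=\sum_jg_{i,j}(\rho_i+j)\int_0^1f(u)u^{\rho_i+j-1}du.$$

For the functions occurring in (A.5), the terms with $j\geqslant k$ total $O(\epsilon)$, by (A.1). Note that $z\int_0^1uP'(u)u^{z-1}du=-zA_1(z+1)/(z+1)$ vanishes at $z=\rho+j$ for $0\leqslant j<k$. Note also that $|A_0''(z)|\leqslant C\|P\|_\infty$ for $z\geqslant\min I_\rho$, and that $\sum_j(1+j^2)|g_{1,j}|\leqslant C$. We obtain

$$\begin{aligned}
\mathbb EP(U_2)&=O(\epsilon),\\
-\mathbb E[(1-U_2)P'(U_2)]&=g_{2,0}A_1(\rho)+O(\epsilon),\\
\mathbb EP''(U_2)&=g_{2,0}A_2(\rho)+O(k^2)+O(\epsilon),\\
\mathbb EP(U_1)&=(\rho_2-\rho_1)\{g_{1,0}Q(\rho)+O(1/k)\}+O(\epsilon+k^C\Delta^2).
\end{aligned}$$

Set $e_0=|\rho_2-\rho_1|$, $e_1=k^2|b|$ and $e_2=k^4s'$. Insert these expressions in (A.5), taking $Q$ equal to one at $\rho-r$ and zero at the other two nodes. Since $g_{i,0}\geqslant1/L$,

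$$e_r\leqslant C(e_0+e_2)/k+\epsilon+k^C\Delta^2,\qquad r=0,1,2.$$

Summing and absorbing the first term gives $\Delta\leqslant C(e_0+e_1+e_2)\leqslant\epsilon+k^C\Delta^2$. Because $k^C\Delta\leqslant k^Ce^{-ck}\to0$, we conclude that $\Delta\leqslant\epsilon$.

*(iv) The function $G$.* Let $f=\sum_{j<k}(g_{2,j}-g_{1,j})u^j$, and apply (A.5) to $P(u)=\int_u^1f$. Since $\Delta\leqslant\epsilon$,

$$\Big|\int_0^1f\,(u^{\rho_2}G_2-u^{\rho_1}G_1)\,du\Big|=|\mathbb EP(U_2)-\mathbb EP(U_1)|\leqslant\epsilon\|f\|_\infty.$$

The function in parentheses equals $u^{\rho_2}f+O(\epsilon)$. By **(T.1)** on $[1/2,1]$,

$$C^{-k}\|f\|_\infty^2\leqslant\int_0^1u^{\rho_2}f^2\,du\leqslant\epsilon\|f\|_\infty.$$

With (A.1), this gives $\|G_1-G_2\|_\infty\leqslant\epsilon$.

*(v) Partial frontiers.* By (1),

$$\varphi_m=\varphi\Big\{1-\int_0^1[1-qu^\rho G(u)]^m\,du\Big\}. \tag{A.6}$$

We have $G\geqslant c$ on $[0,1]$. Near zero this follows from $g_0\geqslant1/L$ and $|G'|\leqslant C$, and elsewhere from the monotonicity of $u^\rho G(u)$. For every $m$, the map $y\mapsto(1-e^y)^m$ is 1-Lipschitz on $(-\infty,0]$. Applying this with $y=\log(qu^\rho G)$ gives

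$$\sup_m|\varphi_m(\theta_1)-\varphi_m(\theta_2)|\leqslant C\big(\Delta+|q_1-q_2|+\|G_1-G_2\|_\infty\big)\leqslant\epsilon.\qquad■$$

**Proof of the upper bounds in Theorems 2–4.** All targets are bounded. By (5), the event $d(\widehat\theta,\theta)>\eta_0$ contributes $O(1/n)$ to their risks. Outside this event, apply Theorem 1 with $\eta=\max\{d(\widehat\theta,\theta),n^{-1/2}\}$. Then $\lambda(1/\eta)\leqslant\lambda(n)$, and $\mathbb E\eta^{2\kappa}\leqslant Cn^{-\kappa}$ by (5) and Jensen's inequality. This proves the upper bounds in Theorems 3 and 2(ii).

For Theorem 4, use Lemma 2 with $\eta=n^{-1/4}$, together with $\mathbb P\{d(\widehat\theta,\theta)>n^{-1/4}\}\leqslant Cn^{-1/2}$.

For Theorem 2(i), keep the notation of the preceding proof. Since $v_1=v_2$, we may label the parameters so that $\phi_1\geqslant\phi_2$. Let $S_i$ be $S_{Y^x}$ under $\theta_i$. As $\rho\geqslant1$, the functions $u^\rho G_i(u)$ are uniformly Lipschitz, so Theorem 1 gives $\sup_{y\geqslant0}|S_1-S_2|\leqslant\epsilon$.

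Because $\rho$ is an integer, on $[0,\phi_1]$ we can write

$$m(1-S_1(y))^{m-1}=\sum_{j\geqslant0}b_jy^j,\qquad|b_j|\leqslant C^{j+1}(j!)^{-\beta/2}.$$

Indeed, $S_1$ has such coefficients by the binomial theorem and (A.1). Products preserve the bound because $j!\leqslant2^ji!(j-i)!$. Taylor's formula in (1) now gives

$$\varphi_m(\theta_2)-\varphi_m(\theta_1)=\sum_{j\geqslant0}b_j\int_0^{\phi_1}y^j(S_2-S_1)\,dy+O(\epsilon^2).$$

The $j$th integral equals $(q_2\mathbb EY_2^{j+1}-q_1\mathbb EY_1^{j+1})/(j+1)$. By Lemma 1 and the bound on $S_1-S_2$, its modulus is at most $C^{j+1}\min(\sqrt{j!}\,\eta,\epsilon)$.

If $\beta>1$, the series is $O(\eta)$, and $\epsilon^2=O(\eta)$ because $2\kappa>1$. If $\beta\leqslant1$, split the series at $k$. By (A.1) and (A.4), the difference is at most

$$C^k(k!)^{-\beta/2}\big(\sqrt{k!}\,\eta+\epsilon\big)+C\epsilon^2\leqslant C^k\eta^{2\kappa}.$$

In both cases the risk bound follows from (5) as above. ■

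**Proof of the lower bounds in Theorems 2–4.** We adapt the moment matching method of Cai and Low (2011) and Wu and Yang (2020). Take $X$ independent of $(Y,\varepsilon)$, with a fixed law such that $q\in I_q$. Let $\theta_0$ have $\varphi=\min I_\varphi$, $v=\min I_v$, $G\equiv1$ and some $\rho\in I_\rho$.

For $\beta\geqslant0$, let $k$ now be the least integer with $(k!)^{1+\beta}\geqslant n$, and put

$$\tau=M^{-k}(k!)^{-\beta/2}.$$

The constant $M\geqslant2$ is chosen large at the end, and the constants $C$ below do not depend on it. We have

$$k\asymp\lambda(n),\qquad\tau^2\approx n^{-\kappa},\qquad n\tau^2/k!\leqslant M^{-2k},\qquad\tau k\leqslant1. \tag{A.7}$$

*(i) Admissible alternatives.* Call $h$ a *perturbation* if it is a polynomial of degree at most $k+1$, with $h(1)=0$ and coefficients bounded by $C^k\tau$. For large $M$, the function $G=1+h$ meets the coefficient bounds of **(H.β)**. Also $(u^\rho G)'=u^{\rho-1}(\rho+\rho h+uh')>0$ and $G(1)=1$. Substituting this $G$ in $\theta_0$ therefore defines $\theta_h\in\Theta_\beta$. Its output $Y_h$ is within total variation distance $C^k\tau$ of $Y_0$. For every polynomial $P$,

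$$\mathbb EP(U_h)-\mathbb EP(U_0)=-\int_0^1P'(u)u^\rho h(u)\,du. \tag{A.8}$$

Let $\theta'$ be either $\theta_0$, or the result of adding $\tau$ to one of $\varphi,v,\rho$ in $\theta_0$. Let $Y'$ and $v'$ be its output and variance, and put $W=Y'+\sqrt{v'-v}\,N$. In each case,

$$|\mathbb Ee^{\zeta W}-\mathbb Ee^{\zeta Y_0}|\leqslant C\tau\,e^{C|\zeta|+\tau|\zeta|^2},\qquad\zeta\in\mathbb C. \tag{A.9}$$

Indeed, changing $\varphi$ moves the output by at most $\tau$. Changing $\rho$ moves its law by $O(\tau)$ in total variation. Changing $v$ multiplies the transform by $e^{\tau\zeta^2/2}$.

*(ii) If $W$ and $Y_h$ share their first $k$ moments, then* **(T.3)** *applies to $\theta'$ and $\theta_h$.* Let $\mu=\mathbb EY_h$ and $\delta_j=\mathbb E(W-\mu)^j-\mathbb E(Y_h-\mu)^j$, so that $\delta_j=0$ for $j\leqslant k$. By (A.9) and the total variation bound,

$$\Big|\sum_j\delta_j\zeta^j/j!\Big|\leqslant C^k\tau\,e^{C|\zeta|+\tau|\zeta|^2}.$$

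For $j>k$, Cauchy's estimate on $|\zeta|=\sqrt{jk}$ gives $|\delta_j|\leqslant C^j\tau\sqrt{j!}\,k^{-j/2}$.

Let $f_{\theta'}$ and $f_{\theta_h}$ be the densities of $Z$, and $f_*$ the $N(\mu,v)$ density. Jensen's inequality gives $f_{\theta_h}\geqslant cf_*$. The Hermite expansion in $L^2(f_*)$, valid since $\mathbb Ee^{(W-\mu)^2/(2v)}<\infty$ for large $n$, yields

$$\int\frac{(f_{\theta'}-f_{\theta_h})^2}{f_{\theta_h}}\leqslant C\sum_{j>k}\frac{\delta_j^2}{v^jj!}\leqslant C\tau^2\sum_{j>k}\Big(\frac Ck\Big)^j\leqslant\frac{C^k\tau^2}{k!}.$$

By (A.7) this is at most $1/n$ for large $M$. The two samples then have Kullback–Leibler divergence at most one.

*(iii) The frontier, the variance and the exponent.* Add $\tau$ to the unknown parameter of interest, starting from the left end of its interval. The formula

$$\Lambda(P')=\mathbb EP(U_0)-\mathbb EP(1-W/\varphi)$$

defines a linear functional $\Lambda$ on the polynomials of degree less than $k$. Cauchy's estimate in (A.9) on $|\zeta|=j$ gives $|\mathbb EW^j-\mathbb EY_0^j|\leqslant C^j\tau$ for $1\leqslant j\leqslant k$. By **(T.1)**, $\Lambda$ has norm at most $C^k\tau$ for the inner product of $L^2([0,1],u^\rho(1-u)\,du)$.

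Let $f$ be its Riesz representer. By **(T.1)** again, $h=(1-u)f$ is a perturbation. By (A.8), $Y_h$ and $W$ share their first $k$ moments. The parameter of interest differs by $\tau$ between $\theta'$ and $\theta_h$, so its minimax risk is at least $c\tau^2$. In view of (A.7), this completes the proofs of Theorems 3 and 4.

For the partial frontier, (A.6) gives

$$\varphi_m(\theta_h)-\varphi_m(\theta_0)=\varphi mq\int_0^1(1-qu^\rho)^{m-1}u^\rho h\,du+O(C^k\tau^2). \tag{A.10}$$

For large $M$ the remainder is $O(2^{-k}\tau)$. Three cases remain.

*(iv) Unknown variance and integer $\rho$.* Use the pair of step (iii) with $v'=v+\tau$, so that $\varphi_m(\theta')=\varphi_m(\theta_0)$. Let $\Psi$ be a polynomial with $\Psi'(u)=-\varphi mq(1-qu^\rho)^{m-1}$. Its degree is fixed. For large $k$, moment matching and (A.8) show that the leading term of (A.10) equals

$$\mathbb E\Psi(U_0-\sqrt\tau N/\varphi)-\mathbb E\Psi(U_0)=\frac{\tau}{2\varphi^2}\,\mathbb E\Psi''(U_0)+O(\tau^2).$$

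Since $m\geqslant2$, $\Psi''>0$ on $(0,1)$. Hence $\mathcal R_n(\varphi_m)\geqslant c\tau^2$.

*(v) Non-integer $\rho$.* Take $\theta'=\theta_0$, and define $h$ by the Rodrigues formula

$$u^\rho h(u)=\frac{\tau}{k!}\,\frac{d^k}{du^k}\big[u^{k+\rho}(1-u)^{k+1}\big]. \tag{A.11}$$

The coefficient of $u^l$ in $h$ is $\tau(-1)^l\binom{k+1}{l}\binom{k+\rho+l}{k}$, and $h(1)=0$. So $h$ is a perturbation, with $h(0)\geqslant\tau$. Integrating by parts $k$ times gives, for $z\geqslant0$,

$$I_k(z):=\int_0^1u^{z+\rho}h(u)\,du=\tau\,\frac{(k+1)(-z)_k\,\Gamma(z+\rho+1)}{\Gamma(z+\rho+k+3)}.$$

This vanishes at $z=0,\ldots,k-1$, so $Y_h$ and $Y_0$ share their first $k$ moments. For a fixed non-integer $z$,

$$I_k(z)\sim\tau\,\frac{\Gamma(z+\rho+1)}{\Gamma(-z)}\,k^{-2z-\rho-2}.$$

The leading term of (A.10) is $\varphi mq\sum_{l=1}^{m-1}\binom{m-1}{l}(-q)^lI_k(l\rho)$. When $\rho$ is not an integer, the term $l=1$ dominates and has exact order $\tau k^{-3\rho-2}$. Hence $\mathcal R_n(\varphi_m)\geqslant c\tau^2k^{-6\rho-4}$.

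In a model that is not regular, either $I_\rho$ contains a non-integer or step (iv) applies. This proves Theorem 2(ii).

*(vi) The regular model.* Use (A.11) with integer $\rho$. The leading term of (A.10) now vanishes for large $k$. By Taylor's formula,

$$\varphi_m(\theta_0)-\varphi_m(\theta_h)=\varphi\binom m2\int_0^1(1-\xi(u))^{m-2}\,(qu^\rho h)^2\,du,$$

where $\xi(u)\in[0,1]$ lies between $qu^\rho$ and $qu^\rho(1+h)$. For $u\in[1/4,1/2]$ we have $\xi(u)\leqslant3/4$. By **(T.1)**, the difference is therefore at least

$$c\int_{1/4}^{1/2}h^2\,du\geqslant C^{-k}h(0)^2\geqslant C^{-k}\tau^2.$$

Thus $\mathcal R_n(\varphi_m)\geqslant C^{-k}\tau^4\approx n^{-2\kappa}$.

Finally, compare the frontiers $\varphi$ and $\varphi+n^{-1/2}$, keeping $G\equiv1$. By convexity of the Kullback–Leibler divergence, the two samples have divergence at most $1/(2v)$. By (A.6), $\varphi_m$ is proportional to $\varphi$, so $\mathcal R_n(\varphi_m)\geqslant c/n$. This completes the proof of Theorem 2(i). ■

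### A.2. Examples of the smoothness conditions

**Example 1.** If $(X,Y)$ is uniform on $\{0\leqslant y\leqslant x\leqslant1\}$, then (4) holds with $\rho=2$ and $G\equiv1$. If $Y=X^{1/2}e^{-E}$, with $X$ uniform on $[0,1]$ and $E$ an independent exponential variable of rate 3, then $\rho=2$ and $G(u)=3-2u$. Both designs satisfy **(H.β)** for every $\beta$.

**Example 2.** Suppose that, given $X\leqslant x$, the gap $\varphi-Y$ has a gamma law of shape $\rho$ truncated to $[0,\varphi]$. Then $G(u)$ is proportional to $\sum_j(-au)^j/\{j!(\rho+j)\}$ for some $a>0$, and **(H.β)** holds with $\beta=2$. A truncated normal gap gives $\rho=1$ and $\beta=1$. For fixed $\varphi$ and $\rho$ the classes are convex. With suitable $L$ and $B$, they therefore contain arbitrary mixtures of these laws over a compact range of scales.

**Example 3.** Let $x$ have positive coordinates. Suppose that the nondecreasing frontier is analytic near $x$, with positive partial derivatives. Suppose also that near $(x,\varphi(x))$ the joint density is $(\varphi(x')-y)_+^\gamma$ times a positive analytic function, with $\gamma>-1$.

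Use as coordinates $a=\varphi(x)-\varphi(x')$, $b=\varphi(x')-y$ and the direction of $x-x'$. After integrating out the direction, for small $t$,

$$S_{Y^x}(\varphi(x)-t)=\iint_{a,b>0,\ a+b<t}a^{p-1}b^\gamma A(a,b)\,da\,db,$$

where $A$ is analytic and $A(0,0)>0$. Hence **(H.0)** holds with $\rho=p+1+\gamma$ and suitable $L$ and $B$. This covers the simulated design of DFS at interior input levels.

## References

[1] Bickel, P.J. and Y. Ritov (1988), Estimating integrated squared density derivatives: sharp best order of convergence estimates, *Sankhyā A*, 50, 381–393.

[2] Borwein, P. and T. Erdélyi (1995), *Polynomials and Polynomial Inequalities*, Springer, New York.

[3] Brunel, V.-E., J.M. Klusowski and D. Yang (2021), Estimation of convex supports from noisy measurements, *Bernoulli*, 27, 772–793.

[4] Butucea, C. (2007), Goodness-of-fit testing and quadratic functional estimation from indirect observations, *Annals of Statistics*, 35, 1907–1930.

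[5] Cai, T.T. and M.G. Low (2011), Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, *Annals of Statistics*, 39, 1012–1041.

[6] Cazals, C., J.P. Florens and L. Simar (2002), Nonparametric frontier estimation: a robust approach, *Journal of Econometrics*, 106, 1–25.

[7] Daouia, A., J.P. Florens and L. Simar (2020), Robust frontier estimation from noisy data: a Tikhonov regularization approach, *Econometrics and Statistics*, 14, 1–23.

[8] Daouia, A., J.P. Florens and L. Simar (2021), Robustified expected maximum production frontiers, *Econometric Theory*, 37, 346–387.

[9] Goldenshluger, A., A. Juditsky, A. Tsybakov and A. Zeevi (2008), Change-point estimation from indirect observations. 1. Minimax complexity, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 44, 787–818.

[10] Goldenshluger, A. and A. Tsybakov (2004), Estimating the endpoint of a distribution in the presence of additive observation errors, *Statistics & Probability Letters*, 68, 39–49.

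[11] Goldenshluger, A., A. Tsybakov and A. Zeevi (2006), Optimal change-point estimation from indirect observations, *Annals of Statistics*, 34, 350–372.

[12] Kneip, A., L. Simar and I. Van Keilegom (2015), Frontier estimation in the presence of measurement error with unknown variance, *Journal of Econometrics*, 184, 379–393.

[13] Nguyen, T., D. Le, N. Bariletto and N. Ho (2026), Local latent recovery in infinite Gaussian mixtures: sharp near-polynomial rates, arXiv:2612.13478.

[14] Ransford, T. (1995), *Potential Theory in the Complex Plane*, Cambridge University Press.

[15] Schwarz, M. and S. Van Bellegem (2010), Consistent density deconvolution under partially known error distribution, *Statistics & Probability Letters*, 80, 236–241.

[16] Tsybakov, A.B. (2009), *Introduction to Nonparametric Estimation*, Springer, New York.

[17] Wu, Y. and P. Yang (2020), Optimal estimation of Gaussian mixtures via denoised method of moments, *Annals of Statistics*, 48, 1981–2007.
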